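\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}[1]{\mathbb S^{#1-1}}
\newcommand{\PR}[1]{\mathrm P\!\left[#1\right]}
\newcommand{\EX}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\va}{\mathbf a}\newcommand{\vb}{\mathbf b}
\newcommand{\vg}{\mathbf g}\newcommand{\vh}{\mathbf h}
\newcommand{\vu}{\mathbf u}\newcommand{\vv}{\mathbf v}
\newcommand{\vw}{\mathbf w}\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}\newcommand{\vz}{\mathbf z}
\newcommand{\vl}{\bm\lambda}
\newcommand{\mB}{\mathbf B}\newcommand{\mM}{\mathbf M}
\newcommand{\mU}{\mathbf U}\newcommand{\mV}{\mathbf V}
\newcommand{\mPh}{\mathbf\Phi}
\newcommand{\cI}{\mathcal I}\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}

\begin{document}

\title{Subspace clustering of dimensionality-reduced data:
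A short proof by exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Points drawn from a union of low-dimensional subspaces can often still be
sorted by subspace after a random projection. Heckel, Tschannen, and
B\"olcskei made this precise for sparse subspace clustering (SSC) and
thresholding based subspace clustering (TSC). Their analysis of SSC builds
on the geometry of random polytopes, and TSC is handled separately. We prove
both theorems, with the original constants, by one elementary argument. It
rests on a distributional identity: in a $d$-dimensional subspace, the dual
certificate of SSC has the law of a data point divided by its $d$th largest
absolute inner product with the other points of that subspace. SSC can
therefore be analyzed as if it were TSC with $d$ neighbors. As a by-product,
the projection dimension required for SSC drops by a logarithmic factor.
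\end{abstract}

\section{Introduction}

Many high-dimensional data sets are well described by a union of
low-dimensional linear subspaces. Subspace clustering is the task of
deciding which points share a subspace when the subspaces are not given.
To save memory and time, one commonly multiplies the data by a random
matrix with few rows before clustering.

Heckel, Tschannen, and B\"olcskei \cite{HTB14} showed that sparse subspace
clustering (SSC) \cite{EV13} and thresholding based subspace clustering
(TSC) \cite{HB15} tolerate such a projection, down to a dimension that
exceeds that of the subspaces only by logarithmic factors. Their proofs are
sketched in \cite{HTB14} and written out in \cite{HTB17}. For SSC they
extend a theorem of Soltanolkotabi and Cand\`es \cite[Thm.~2.8]{SC12} to
non-orthonormal bases. The proof of that theorem controls a dual certificate
through the inradius of a random polytope, and imports a lower bound on this
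inradius from convex geometry \cite{AG08}. Later work treats noisy and
deterministic data, again through inradii \cite{WWS16}, or derives
clustering guarantees from the preservation of affinities and principal
angles under projection \cite{MLYG18,JLG19}.

This note shows that no estimate on random polytopes is needed. The inradius
controls all feasible points of the dual program, whereas only the optimal
one matters, and its law can be found exactly by symmetry. The idea comes
from the theory of random convex programs, where Campi and Garatti
\cite{CG08} used a moment problem to determine the law of the probability
that the solution violates a fresh constraint. Related counting arguments
appear in \cite{GW01}.

\paragraph*{Notation}
Vectors and matrices are set in boldface, and $[n]=\{1,\dots,n\}$. We write
$\|\cdot\|$ for the Euclidean and the spectral norm, $\|\cdot\|_F$ for the
Frobenius norm, and $\Sph{d}$ for the unit sphere of $\R^d$. Logarithms are
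natural and $x\wedge y=\min\{x,y\}$. By $\mathcal Z(d,n,q)$ we mean the law
of the $q$th largest of $n$ independent copies of $|u_1|$, where
$\vu=(u_1,\dots,u_d)$ is uniform on $\Sph{d}$.

\section{Formal problem statement and contributions}

Let $S_1,\dots,S_L\subseteq\R^m$, $L\ge2$, be subspaces of dimensions
$d_1,\dots,d_L$. Partition $[N]$ into sets $\cI_\ell$ of sizes $n_\ell$, and
let $\vy_j\in S_\ell$ for $j\in\cI_\ell$. A clustering algorithm sees only
the points $\vx_j=\mPh\vy_j$, where $\mPh\in\R^{p\times m}$ is random, and
builds a graph on $[N]$. An edge between two different sets $\cI_k$ and
$\cI_\ell$ is a \emph{false connection}. The problem is to show that, with
high probability, there are none.

We reprove the two main theorems of \cite{HTB14} on this problem. Our
contribution is the reduction of the SSC analysis to an order statistic
(Theorem~\ref{thm:law}), after which one computation serves both algorithms.
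Theorem~\ref{thm:law} is an instance of the law in \cite{CG08}, recast for
the sphere and proved here from scratch. We know of no earlier use of it in
subspace clustering. From previous analyses we keep the dual certificate and
its rotation invariance \cite{SC12}, the use of a pseudo-inverse
\cite{HTB14}, and the comparison with an order statistic for TSC
\cite{HB15}.

Only textbook facts are used without proof: linear programming duality,
Hoeffding's inequality, the volumetric bound for nets, the beta law of
$u_1^2+u_2^2$, and the fact that a distribution on $[0,1]$ is determined by
its moments.

\section{SSC and TSC}

Both algorithms select a set of neighbors for every $i\in[N]$, join $i$ to
these neighbors by weighted edges, and pass the resulting graph to spectral
clustering. The weights play no role in what follows.

{\bf The SSC algorithm:} The neighbors of $i$ form the support of a
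solution $\vz\in\R^N$ of
\begin{equation}\label{eq:ssc}
\min\|\vz\|_1\quad\text{subject to}\quad
\sum_{j}z_j\vx_j=\vx_i,\quad z_i=0.
\end{equation}

{\bf The TSC algorithm:} Given an integer $q\ge1$, the neighbors of $i$ are
$q$ indices $j\neq i$ with the largest values of $|\ip{\vx_i}{\vx_j}|$.

Our statements hold for every choice of minimizer in \eqref{eq:ssc} and
every way of breaking ties.

\section{Main results}

We work in the model of \cite{HTB14}. The subspaces are fixed, with
orthonormal bases $\mU_\ell\in\R^{m\times d_\ell}$. For $j\in\cI_\ell$ we
have $\vy_j=\mU_\ell\va_j$ with $\va_j$ uniform on $\Sph{d_\ell}$. The
$\va_j$ and $\mPh$ are independent. For some $\tilde c>0$, all unit vectors
$\vy\in\R^m$, and all $\epsilon>0$, we assume
\begin{equation}\label{eq:jl}
\PR{\big|\|\mPh\vy\|^2-1\big|\ge\epsilon}\le2e^{-\tilde c\epsilon^2p}.
\end{equation}
Put $d_{\max}=\max_\ell d_\ell$, and denote the largest affinity between two
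of the subspaces by
\[
\alpha=\max_{k\ne\ell}\frac{\|\mU_\ell^T\mU_k\|_F}{\sqrt{d_k\wedge d_\ell}}.
\]
The first result concerns SSC.

\begin{theorem}[cf.\ {\cite[Thm.~1]{HTB14}}]\label{thm:ssc}
Let $\rho_\ell=(n_\ell-1)/d_\ell$ and assume
$\rho_{\min}=\min_\ell\rho_\ell\ge16$. For $\tau>0$ put
\[
\delta=\sqrt{\frac{28d_{\max}+8\log L+2\tau}{3\tilde cp}}.
\]
Under the condition
\begin{equation}\label{eq:condssc}
\alpha+\frac{\delta}{3\sqrt{\log N}}
\le\frac{\sqrt{\log\rho_{\min}}}{65\log N},
\end{equation}
SSC makes a false connection with probability at most
$e^{-\tau/2}+N^{-1}+\sum_{\ell}n_\ell e^{-\sqrt{\rho_\ell}\,d_\ell}$.
\end{theorem}

The second concerns TSC.

\begin{theorem}[{\cite[Thm.~2]{HTB14}}]\label{thm:tsc}
Assume $\min_\ell n_\ell\ge6q$. Under the condition
\begin{equation}\label{eq:condtsc}
\alpha+\sqrt{\frac{10\,d_{\max}}{12\,\tilde cp}}\le\frac1{15\log N},
\end{equation}
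TSC makes a false connection with probability at most
$7N^{-1}+\sum_\ell n_\ell e^{-(n_\ell-1)/18}$.
\end{theorem}

Theorem~\ref{thm:ssc} contains \cite[Thm.~1]{HTB14}, which has the larger
quantity $\alpha+\delta$ on the left of \eqref{eq:condssc}, $4e^{-\tau/2}$
in place of $e^{-\tau/2}$, and an unspecified constant $\rho_0$ in place of
$16$. The lower bound imposed on $p$ is thus smaller by a factor $9\log N$.
No upper bound on $\rho_\ell$ is needed, while the results of \cite{SC12}
truncate $\rho_\ell$ at $e^{d_\ell/2}$ (see footnote~3 there).
Theorem~\ref{thm:tsc} is \cite[Thm.~2]{HTB14} with the value $1/18$ for its
constant $c>1/20$. The proofs occupy Sections~\ref{sec:ssc}
and~\ref{sec:tsc}.

\section{Proof of Theorem \ref{thm:ssc}}\label{sec:ssc}

The following identity takes the place of the inradius bound.

\begin{theorem}\label{thm:law}
Let $\va,\va_1,\dots,\va_n$ be independent and uniform on $\Sph{d}$, with
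$n\ge d$. Almost surely, the program
\begin{equation}\label{eq:dual}
\max_{\vl\in\R^d}\ \ip{\va}{\vl}\quad\text{subject to}\quad
|\ip{\va_j}{\vl}|\le1,\ j\in[n],
\end{equation}
has a unique solution $\vl_n$. It has the same law as $\va/\zeta$, where
$\zeta\sim\mathcal Z(d,n,d)$ is the $d$th largest of the numbers
$|\ip{\va}{\va_j}|$, $j\in[n]$.
\end{theorem}

\begin{proof}
If $d=1$, then $\vl_n=\va$ and $\zeta=1$. Let $d\ge2$, so that
$F(r)=\PR{|u_1|\le r}$ is continuous and strictly increasing on $[0,1]$.

The program is almost surely nondegenerate. Indeed, the $\va_j$ span $\R^d$,
so the feasible set is a polytope. The independent vector $\va$ is not
orthogonal to any of its edges, so the maximum is attained only at one
vertex. A vertex solves $d$ linearly independent equations
$\ip{\va_j}{\vl}=\pm1$, and the solution of such a system makes a further
constraint tight with probability zero, because $F$ is continuous. Hence the
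set $\cJ_n\subseteq[n]$ of constraints tight at $\vl_n$ has exactly $d$
elements. In particular $\|\vl_n\|\ge1$.

Now draw $k$ further points $\va_{n+1},\dots,\va_{n+k}$. If $\vl_n$
satisfies the $k$ new constraints, then $\vl_{n+k}=\vl_n$ and
$\cJ_{n+k}=\cJ_n\subseteq[n]$. Conversely, if $\cJ_{n+k}\subseteq[n]$, then
$\vl_{n+k}$ is a local, hence global, maximizer of \eqref{eq:dual}, so
$\vl_n=\vl_{n+k}$ satisfies the new constraints. By exchangeability,
$\cJ_{n+k}$ is a uniformly random $d$-subset of $[n+k]$. Therefore
\[
\EX\big[F(1/\|\vl_n\|)^k\big]=\PR{\cJ_{n+k}\subseteq[n]}
=\tbinom nd\big/\tbinom{n+k}d .
\]
Likewise, $\EX[F(\zeta)^k]$ is the probability that the $d$ largest of the
i.i.d.\ numbers $|\ip{\va}{\va_j}|$, $j\in[n+k]$, all have their indices in
$[n]$. This is the same ratio. The $[0,1]$-valued variables $F(1/\|\vl_n\|)$
and $F(\zeta)$ thus have equal moments, so $1/\|\vl_n\|$ and $\zeta$ have
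the same law. Finally, an orthogonal map applied to all the points acts in
the same way on $\vl_n$ and on $\va/\zeta$. The laws of both vectors are
therefore rotation invariant, and determined by those of their norms.
\end{proof}

We also need three standard estimates.

\begin{lemma}\label{lem:std}
Let $\vu$ be uniform on $\Sph{d}$.
\begin{enumerate}
\item[(a)] For every matrix $\mB$ with $d$ columns and every $t>0$,
\[
\PR{\|\mB\vu\|>t\|\mB\|_F/\sqrt d}\le3e^{-4t^2/9}.
\]
\item[(b)] For $0\le r\le\frac12$, we have
$\PR{|u_1|\ge r}\ge\frac12\,4^{-dr^2}$.
\item[(c)] Let $W\subseteq\R^m$ be a subspace of dimension at most $D$, and
let $\epsilon>0$. Except with probability
$2\cdot9^De^{-3\tilde c\epsilon^2p/4}$, all unit vectors $\vy,\vy'\in W$
satisfy $|\ip{\mPh\vy}{\mPh\vy'}-\ip{\vy}{\vy'}|\le\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write a standard Gaussian vector as $R\vu$, with $R$ independent of
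$\vu$ and $\EX R^2=d$. Jensen's inequality gives
$\EX e^{4du_1^2/9}\le\EX e^{4(Ru_1)^2/9}=3$. For $\mB\neq\mathbf 0$,
expanding by rows shows that $X=\|\mB\vu\|^2/\|\mB\|_F^2$ is a convex
combination of variables distributed as $u_1^2$. So $\EX e^{4dX/9}\le3$ by
convexity, and Markov's inequality applies.

(b) The case $d=1$ is trivial. For $d\ge2$,
\[
2\PR{|u_1|\ge r}\ge\PR{u_1^2+u_2^2\ge2r^2}=(1-2r^2)^{d/2-1},
\]
and $1-x\ge4^{-x}$ on $[0,\frac12]$.

(c) Let $\mM$ be the symmetric operator on $W$ with
$\ip{\mM\vy}{\vy'}=\ip{\mPh\vy}{\mPh\vy'}-\ip{\vy}{\vy'}$. Fix a
$\frac14$-net of the unit sphere of $W$ with at most $9^D$ points
\cite[Lem.~5.2]{V12}. Let $\vv$ be a unit eigenvector with eigenvalue
$\pm\|\mM\|$, and $\vy$ a net point within distance $\frac14$ of it. The
component $\vh$ of $\vy$ orthogonal to $\vv$ has norm at most $\frac14$, so
\[
|\ip{\mM\vy}{\vy}|\ge(1-2\|\vh\|^2)\|\mM\|\ge\tfrac78\|\mM\|.
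\]
Apply \eqref{eq:jl} with $\frac78\epsilon$ at each net point, and use
$(\frac78)^2>\frac34$.
\end{proof}

We turn to Theorem~\ref{thm:ssc}. So that the argument can be reused for
TSC, we work with parameters $s,t>0$ and $\epsilon\in(0,1)$ subject only to
\begin{equation}\label{eq:par}
\eta:=\frac{t\alpha+\epsilon}{1-\epsilon}<\frac st\le\frac12,
\end{equation}
and we put $\kappa=\frac12\,4^{-s^2}$ and $\mV_\ell=\mPh\mU_\ell$.

\smallskip
{\bf Step 1: The points of the other subspaces.}
Let $\cE_\ell$ be the event that the eigenvalues of $\mV_\ell^T\mV_\ell$ are
at least $1-\epsilon$ and that
\[
\|\mV_\ell^T\vx_j\|\le t\alpha+\epsilon\quad\text{for all }j\notin\cI_\ell.
\]
Apply Lemma~\ref{lem:std}(c) to the at most $L^2/2$ spaces $S_k+S_\ell$,
$k\ne\ell$. Its conclusion gives the eigenvalue bound and, for
$j\notin\cI_\ell$,
\[
\|\mV_\ell^T\vx_j\|=\max_{\|\vb\|=1}\ip{\mPh\mU_\ell\vb}{\mPh\vy_j}
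\le\|\mU_\ell^T\vy_j\|+\epsilon.
\]
For $j\in\cI_k$, Lemma~\ref{lem:std}(a) with $\mB=\mU_\ell^T\mU_k$ gives
$\|\mU_\ell^T\vy_j\|\le t\alpha$ except with probability $3e^{-4t^2/9}$.
There are at most $N^2$ pairs $(\ell,j)$. Hence all the $\cE_\ell$ hold
except with probability $P_0+3N^2e^{-4t^2/9}$, where
\[
P_0=L^2\,81^{d_{\max}}e^{-3\tilde c\epsilon^2p/4}.
\]

{\bf Step 2: Reduction to an order statistic.}
Fix $i\in\cI_\ell$ and write $d=d_\ell$, $n=n_\ell-1$, $\mV=\mV_\ell$.
Condition on $\mPh$ and on the $\va_j$ with $j\notin\cI_\ell$. These
determine whether $\cE_\ell$ holds, and we suppose that it does. We prove
the following, with $q_\ell=d_\ell$.

\smallskip\noindent
$(\ast)$ \emph{There are fixed vectors $\vw_j$, $j\notin\cI_\ell$, of norm
at most $\eta$, a vector $\vu$ uniform on $\Sph{d}$, and a variable
$\zeta\sim\mathcal Z(d,n,q_\ell)$, such that all neighbors of $i$ lie in
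$\cI_\ell$ whenever $\max_{j\notin\cI_\ell}|\ip{\vu}{\vw_j}|<\zeta$.}
\smallskip

Let $\mV^\dagger=(\mV^T\mV)^{-1}\mV^T$ and $\vw_j=\mV^\dagger\vx_j$. Then
$\vw_j=\va_j$ for $j\in\cI_\ell$, and $\|\vw_j\|\le\eta$ otherwise. Let
$\vl$ solve \eqref{eq:dual} with objective vector $\va_i$ and constraint
vectors $\va_j$, $j\in\cI_\ell\setminus\{i\}$. By Theorem~\ref{thm:law},
$\vu=\vl/\|\vl\|$ and $\zeta=1/\|\vl\|$ have the required laws.

By duality, $\va_i$ is a linear combination of these $\va_j$ whose
coefficients have $\ell_1$-norm $\ip{\va_i}{\vl}$. The same coefficients are
feasible in \eqref{eq:ssc}. Multiplying the constraint of \eqref{eq:ssc} by
$\mV^\dagger$, we see that every minimizer $\vz$ obeys
\[
\|\vz\|_1\le\ip{\va_i}{\vl}=\sum_{j\ne i}z_j\ip{\vw_j}{\vl}.
\]
Here $|\ip{\vw_j}{\vl}|\le1$ for $j\in\cI_\ell\setminus\{i\}$. The
inequality in $(\ast)$ says that $|\ip{\vw_j}{\vl}|<1$ for all
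$j\notin\cI_\ell$, and so forces $z_j=0$ for these $j$. This proves
$(\ast)$.

\smallskip
{\bf Step 3: A threshold between the two sides.}
Let $r=(s/\sqrt d)\wedge\frac12$. By Lemma~\ref{lem:std}(a), the
Cauchy--Schwarz inequality, and \eqref{eq:par}, each $j\notin\cI_\ell$
satisfies
\[
|\ip{\vu}{\vw_j}|\le\eta\big((t/\sqrt d)\wedge1\big)<r
\]
except with probability $3e^{-4t^2/9}$. On the other hand, $\PR{\zeta<r}$
is the probability that at most $q_\ell-1$ of $n$ independent copies of
$|u_1|$ reach $r$. Each does so with probability at least $\kappa$, by
Lemma~\ref{lem:std}(b). Provided that
\[
\gamma_\ell:=\kappa-\frac{q_\ell-1}{n_\ell-1}\ge0,
\]
Hoeffding's inequality gives $\PR{\zeta<r}\le e^{-2n\gamma_\ell^2}$. Sum
over $i$ and $j$, and add the bound of Step~1. The probability of a false
connection is at most
\begin{equation}\label{eq:total}
P_0+6N^2e^{-4t^2/9}+\sum_{\ell=1}^Ln_\ell\,e^{-2(n_\ell-1)\gamma_\ell^2}.
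\end{equation}

{\bf Step 4: Choice of parameters.}
Take
\[
t=3\sqrt{\log N},\qquad s=\tfrac16\sqrt{\log\rho_{\min}},\qquad
\epsilon=\delta.
\]
Since $\rho_{\min}\le N$, we have $s\le t/2$, and \eqref{eq:condssc} gives
$\epsilon\le\frac3{65}$ and
$t(t\alpha+\epsilon)\le\frac{54}{65}s<(1-\epsilon)s$. Thus \eqref{eq:par}
holds. The first term of \eqref{eq:total} equals
$(81e^{-7})^{d_{\max}}e^{-\tau/2}\le e^{-\tau/2}$. The second equals
$6N^{-2}\le N^{-1}$. For the third, note that
$\kappa\ge\frac12\rho_\ell^{-0.04}$ because $(\log4)/36<0.04$. As
$\rho_\ell\ge16$,
\[
\rho_\ell^{1/4}\gamma_\ell\ge\tfrac12\rho_\ell^{0.21}-\rho_\ell^{-3/4}
\ge2^{-0.16}-\tfrac18>\tfrac34.
\]
Hence $2(n_\ell-1)\gamma_\ell^2=2\rho_\ell d_\ell\gamma_\ell^2
\ge\sqrt{\rho_\ell}\,d_\ell$, which completes the proof. \qed

\section{Proof of Theorem \ref{thm:tsc}}\label{sec:tsc}

Steps 1 and 3 use nothing about the algorithm beyond $(\ast)$. It therefore
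suffices to verify $(\ast)$ with $q_\ell=q$, under the conditioning of
Step~2, and to choose the parameters.

Take $\vu=\va_i$ and $\vw_j=\mV^T\vx_j/(1-\epsilon)$. For $j\notin\cI_\ell$
we have $\|\vw_j\|\le\eta$ and
$\ip{\vx_i}{\vx_j}=(1-\epsilon)\ip{\vu}{\vw_j}$. For $j\in\cI_\ell$ we have
$\ip{\vx_i}{\vx_j}=\ip{\vg}{\va_j}$, where $\vg=\mV^T\mV\va_i$ has norm at
least $1-\epsilon$. Let $\zeta$ be the $q$th largest of the numbers
$|\ip{\vg}{\va_j}|/\|\vg\|$, $j\in\cI_\ell\setminus\{i\}$. Conditioning on
$\va_i$ shows that $\zeta\sim\mathcal Z(d,n,q)$. At least $q$ indices
$j\in\cI_\ell\setminus\{i\}$ satisfy
$|\ip{\vx_i}{\vx_j}|\ge(1-\epsilon)\zeta$, and under the inequality in
$(\ast)$ no index outside $\cI_\ell$ does. This proves $(\ast)$.

Now take
\[
t=\sqrt{7\log N},\qquad s=\frac8{15},\qquad
\epsilon=t\sqrt{\frac{10\,d_{\max}}{12\,\tilde cp}}.
\]
Since $N\ge6L\ge12$, we have $\log N>2$ and $s\le t/2$. Condition
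\eqref{eq:condtsc} gives $\epsilon^2\le\frac7{450}<\frac1{64}$ and
$t(t\alpha+\epsilon)\le\frac7{15}<(1-\epsilon)s$, so \eqref{eq:par} holds.
From $\frac34\tilde c\epsilon^2p=\frac{35}8d_{\max}\log N$ we obtain
\[
P_0\le(N/6)^2(81N^{-4})^{d_{\max}}\le\tfrac94N^{-2}\le N^{-1}.
\]
The second term of \eqref{eq:total} equals $6N^{-10/9}\le6N^{-1}$. Finally,
$\kappa=\frac12\,4^{-64/225}>\frac13$ and $(q-1)/(n_\ell-1)\le\frac16$, so
$\gamma_\ell>\frac16$. The third term is thus at most
$\sum_\ell n_\ell e^{-(n_\ell-1)/18}$. \qed

\end{document}
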